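\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\diag}{diag}

\title{Detection Thresholds for Walk-Based Spectral Embeddings\\ of Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubled Adjacency Spectral Embedding (DASE) clusters a network using the singular vectors of $A^2$ in place of those of the adjacency matrix $A$. We find the exact detection threshold of every power of $A$, in directed stochastic block models with any number of blocks and with degrees as small as polylogarithmic. With two blocks, the singular vectors and the eigenvectors of $A$ both need a signal-to-noise ratio above $1$, whereas DASE needs only $\sqrt3-1$. The threshold is not monotone in the power: it is least at the sixth power, and tends back to $1$. We then treat all polynomials in $A$ at once, and characterise the models in which they can reach the Kesten--Stigum threshold. For almost every model with three or more blocks they cannot: on an interval of signal strengths above that threshold, every polynomial of every degree fails. Finally, we derive the Gaussian mixture limit of each power embedding for two-block and core-periphery networks. Every higher power has strictly more Chernoff information than $A$, and the gain is bounded.
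\end{abstract}

\noindent\textbf{Keywords:} Adjacency Spectral Embedding; community detection; directed networks; phase transition; core-periphery networks.

\section{Introduction}

Adjacency Spectral Embedding (ASE) represents the nodes of a network by the leading singular vectors of its adjacency matrix $A$ (Sussman et al., 2012). It is well suited to core-periphery structure (Priebe et al., 2019). Many other embeddings first count walks, and then take the singular value decomposition of a polynomial in $A$ (Ou et al., 2016; Zhang et al., 2018). The simplest is the Doubled Adjacency Spectral Embedding (DASE) of Park, Nunes and Roy (2025), which uses $A^2$. Those authors report better clustering than ASE on difficult instances, and suggest higher powers as the next step. Their theory concerns a fixed block probability matrix, for which ASE is already consistent. It leaves open whether counting walks can reveal structure that ASE misses, and how far this can be taken.

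For undirected graphs, $A^k$ and $A$ have the same singular vectors, so these are questions about directed graphs. There the communities are described by a small signal matrix $S$, defined in Section~\ref{sec:background}, and two thresholds are known. Informative singular vectors of $A$ appear when $\|S\|>1$, through the transition of Baik, Ben Arous and P\'ech\'e (2005); see Benaych-Georges and Nadakuditi (2012). Informative eigenvalues appear when the spectral radius $\rho(S)$ exceeds $1$ (Tao, 2013), and this persists in very sparse graphs (Coste and Stephan, 2021; Bordenave, Coste and Nadakuditi, 2023). For two blocks the thresholds coincide. Since $\|A^k\|^{1/k}$ tends to the spectral radius of $A$, one might expect all powers to share this threshold.

We show that they do not. Our results are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:power} gives the threshold of $A^k$ for every $k$ and every $S$. In particular, DASE succeeds whenever $\rho(S)^2>\sqrt3-1$. For two blocks this is sharp, and the best power is $k=6$.
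\item Theorem~\ref{thm:all} decides when polynomials in $A$ can reach the Kesten--Stigum threshold, the conjectured limit of efficient algorithms (Decelle et al., 2011). They can if and only if a dominant part of $S$ has rank one. Otherwise there is a gap which no choice of degree or coefficients can close.
\item Theorem~\ref{thm:cp} gives the limiting distribution of the embedding for two blocks. This yields an exact comparison of DASE and ASE by Chernoff information, the criterion of Tang and Priebe (2018).
\end{enumerate}

The closest work in random matrix theory is that of Belinschi, Bercovici and Capitaine (2021). They describe the outliers of a given self-adjoint polynomial in a spiked matrix and an independent random matrix, through an implicitly defined subordination function. We need explicit thresholds, and bounds that are uniform in the degree. We obtain both by attaching a finite-dimensional linear system to each polynomial, in the manner of the storage functions of Willems (1972). All these systems obey two inequalities (Lemma~\ref{lem:system}). The first gives the Kesten--Stigum bound, and the second prevents it from being attained.

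Section~\ref{sec:background} sets out the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:background}

\subsection{Stochastic Block Models with Weak Signal}

Each node $i\in[N]$ has a label $z_i\in[K]$, where $K\ge2$ is fixed, and we condition on the labels. The entries $A_{ij}$, $i\ne j$, are independent Bernoulli variables with means $B_{z_iz_j}$, and $A_{ii}=0$. The following assumptions hold throughout.

\begin{assumption}
The proportion of nodes in block $a$ tends to $\pi_a>0$.
\end{assumption}

\begin{assumption}
For a fixed real matrix $\Delta$ and a density $\alpha=\alpha_N\le1/2$,
\[
B_{ab}=\alpha+\frac{\sqrt\nu}{N}\Delta_{ab},\qquad \nu=N\alpha(1-\alpha),\qquad \frac{\nu}{\log^4N}\to\infty .
\]
\end{assumption}

On this scale the signal is comparable with the noise. Put $r=K-1$ and $\Lambda=\diag(\pi_1,\dots,\pi_K)$. Complete $\chi_0=\mathbf 1$ to a basis $\chi_0,\dots,\chi_r$ of $\mathbb R^K$ with $\chi_a^\top\Lambda\chi_b=\delta_{ab}$. The \emph{signal matrix} is
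\[
S=\big(\chi_a^\top\Lambda\Delta\Lambda\chi_b\big)_{1\le a,b\le r}.
\]
Every real $r\times r$ matrix arises in this way, even among models whose blocks have asymptotically equal expected degrees: take $\Delta=\sum_{a,b\ge1}S_{ab}\chi_a\chi_b^\top$.

Let $u_0=\e=N^{-1/2}\mathbf 1,u_1,\dots,u_r\in\mathbb R^N$ be orthonormal and constant on blocks, with $\sqrt N u_a(i)=\chi_a(z_i)+o(1)$. The columns of $E=[u_1|\cdots|u_r]$ span the contrasts between communities.

\subsection{Walk-Based Spectral Embeddings}

For a nonconstant polynomial $f$ with complex coefficients, the \emph{walk-based embedding} consists of the leading left and right singular vectors of $f(A/\sqrt\nu)$. Up to scaling of the coordinates, ASE is the case $f(z)=z$ and DASE is the case $f(z)=z^2$. The polynomial is fixed as $N\to\infty$, but it may depend on the model.

The first singular pair is close to $(\e,\e)$, and for powers its fluctuations record the out- and in-degrees. We give this pair the index $0$. To study the others, let $\Pi=I-\e\e^\top$, regard
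\[
\hat A=\nu^{-1/2}\,\Pi A\Pi
\]
as an operator on $\e^\perp$, and let $(\sigma_j,\hat g_j,\hat h_j)$, $j\ge1$, be the singular values of $f(\hat A)$ in decreasing order, with their left and right singular vectors. By Lemma~\ref{lem:centre}, all our conclusions hold equally for the triples $j\ge1$ of the uncentred matrix.

\subsection{Measuring Performance of an Embedding}

\begin{definition}
Let $O_d=\sum_{j=1}^d\big(\|E^\top\hat g_j\|^2+\|E^\top\hat h_j\|^2\big)$. The polynomial $f$ \emph{detects} the communities if $\mathbb P(O_d>\delta)\to1$ for some fixed $d$ and $\delta>0$. It is \emph{blind} if $O_d\to0$ in probability for every fixed $d$.
\end{definition}

A walk may follow each edge forwards or backwards, which multiplies the signal by $S$ or by $S^*$. The total squared signal carried by walks of length $\ell$ therefore grows like $\kappa(S)^\ell$, where
\[
\kappa(S)=\text{the largest eigenvalue of the map } Y\mapsto SYS^*+S^*YS .
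\]
This map is self-adjoint and preserves positive semidefiniteness, so $\kappa(S)$ is also its norm. The \emph{Kesten--Stigum threshold} is $\kappa(S)=1$.

\subsection{Two-block and Core-periphery Graphs}\label{sec:cp}

For $K=2$ take $\chi=\chi_1=(\sqrt{\pi_2/\pi_1},-\sqrt{\pi_1/\pi_2})^\top$. The signal matrix is the scalar
\[
\lambda=\pi_1\pi_2(\Delta_{11}-\Delta_{12}-\Delta_{21}+\Delta_{22}),
\]
and we call $y=\lambda^2$ the signal-to-noise ratio. The Kesten--Stigum threshold is $y=1/2$. The differences in degree are measured by $\beta_{\rm out}=\chi^\top\Lambda\Delta\Lambda\mathbf 1$ and $\beta_{\rm in}=\mathbf 1^\top\Lambda\Delta\Lambda\chi$. A core-periphery graph has $\Delta_{22}<\Delta_{12},\Delta_{21}<\Delta_{11}$, so both are positive. Its degrees are then informative, and detection concerns what the embedding adds to them.

\section{Theoretical Properties of Walk-Based Embeddings}\label{sec:theory}

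\subsection{Detection Thresholds for Powers}

For $0<\eps\le1/k$ define the $kr\times kr$ block lower triangular matrix
\[
M_k(\eps)=\Big(\sqrt\eps\,(1+\eps)^{(i-j)/2}\,S^{\,i-j+1}\,\mathbf 1_{i\ge j}\Big)_{0\le i,j<k},
\]
and put
\[
\tau_k(S)=\|M_k(1/k)\|,\qquad s_k(\eps)=\frac{(1+\eps)^{k+1}}{\eps}.
\]
The function $s_k$ decreases from $\infty$ to $s_k(1/k)=(k+1)^{k+1}/k^k$.

\begin{theorem}\label{thm:power}
Let $f(z)=z^k$. Then $f$ detects the communities if $\tau_k(S)>1$, and is blind if $\tau_k(S)<1$.

Moreover, each $\sigma_j^2$ converges in probability to a constant that is at least $s_k(1/k)$. For $0<\eps<1/k$, the number of these limits exceeding $s_k(\eps)$ equals the number of singular values of $M_k(\eps)$ exceeding $1$.
\end{theorem}

The proof is in Appendix~\ref{app:power}. The case $\tau_1(S)=\|S\|$ is the known threshold of ASE. For DASE,
\[
\tau_2(S)=\frac1{\sqrt2}\left\|\begin{pmatrix}S&0\\ \sqrt{3/2}\,S^2&S\end{pmatrix}\right\| .
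\]
Thus doubling is harmful when $S^2=0$. To see when it helps, define polynomials $D_j(\eps,y)$ by
\begin{equation}\label{eq:D}
D_{-1}=D_0=1,\qquad D_{j+1}=(1+y)D_j-(1+\eps)yD_{j-1},
\end{equation}
and let $y_k$ be the smallest positive zero of $D_k(1/k,\cdot)$.

\begin{corollary}\label{cor:six}
For every $S$, the $k$-th power detects the communities if $\rho(S)^2>y_k$. If $S$ is normal, as it is when $K=2$ or $B$ is symmetric, the $k$-th power is blind if $\rho(S)^2<y_k$. Furthermore,
\[
y_1=1,\qquad y_2=\sqrt3-1,\qquad y_k<1\ \ (k\ge2),\qquad \lim_{k\to\infty}y_k=1,
\]
and $y_6<y_k$ for all $k\ne6$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{cccccccccc}
\toprule
$k$&1&2&3&4&5&6&7&8&$\to\infty$\\
\midrule
$y_k$&1&0.732&0.661&0.636&0.627&\textbf{0.625}&0.627&0.631&1\\
\bottomrule
\end{tabular}
\caption{Detection thresholds of $A^k$ for two blocks. The Kesten--Stigum value is $0.5$.}
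\end{table}

The proof is in Appendix~\ref{app:six}. Informally, singular vectors of $A$ collect signal along walks that reverse direction at every step, and eigenvectors collect it along walks that never do. Singular vectors of an intermediate power use many patterns of directions.

\subsection{The Limits of All Walk-Based Embeddings}

We first record that the Kesten--Stigum threshold is attainable in our model. For a square matrix $Y$ and an operator $x$, let
\[
\mathcal L_Y(x)=I\otimes(I+YY^*+Y^*Y)-x\otimes Y-x^*\otimes Y^* .
\]
This is a matrix-weighted form of the Bethe Hessian of Saade, Krzakala and Zdeborov\'a (2014), whose undirected theory is developed by Dong and McKenzie (2026). It serves here as a benchmark.

\begin{proposition}\label{prop:bench}
Let $\kappa=\kappa(S)>1$ and $Y=\gamma S$, where $\kappa^{-1}<\gamma<\kappa^{-1/2}$. For some $\delta>0$, with probability tending to one, every unit eigenvector $\psi$ for the least eigenvalue of $\mathcal L_Y(\hat A)$ satisfies $\|(E^\top\otimes I)\psi\|\ge\delta$.
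\end{proposition}

A polynomial has arbitrarily many coefficients to tune, and one might hope to match this benchmark by raising the degree. The next theorem says exactly when that is possible.

\begin{definition}
A nonzero matrix $S$ is \emph{exceptional} if there is a subspace of $\C^r$, invariant under both $S$ and $S^*$, on which the restriction $S_0$ of $S$ has rank one and $\kappa(S_0)=\kappa(S)$.
\end{definition}

\begin{theorem}\label{thm:all}
Let $\kappa(S)=1$, and consider models with signal matrix $tS$, $t>0$.
\begin{enumerate}
\item[(a)] If $t<1$, every polynomial is blind.
\item[(b)] If $S$ is exceptional, then for each $t>1$ some polynomial of degree one detects the communities.
\item[(c)] If $S$ is not exceptional, there is $t_*>1$, depending only on $S$, such that for $t<t_*$ every polynomial of every degree is blind.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:all}. Normal matrices are exceptional, so (b) covers two blocks. For $K=3$, a nonzero $S$ is exceptional precisely when it is normal or singular. For every $K\ge3$, almost every $S$ falls under (c) after rescaling. Indeed, almost every $S$ is invertible, has $S+S^\top$ with simple spectrum, and has no zero entry in the corresponding eigenbasis. Such a matrix has rank at least two and shares no proper nonzero invariant subspace with $S^*$.

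\subsection{Chernoff Information for Core-periphery Graphs}

We now take $K=2$ and use the notation of Section~\ref{sec:cp}. For $y>y_k$, let $\eps$ be the smallest positive zero of $D_k(\cdot,y)$, and put
\begin{equation}\label{eq:q}
q_k=\frac{(1-k\eps)\,D_{k-1}(\eps,y)}{-\eps\,\partial_\eps D_k(\eps,y)} .
\end{equation}
In particular,
\begin{equation}\label{eq:q12}
q_1=1-\frac1y,\qquad q_2=1-\frac1y+\frac{2}{y(y+2)^2}.
\end{equation}

\begin{theorem}\label{thm:cp}
Let $K=2$, $y>y_k$ and $L=N\alpha/\sqrt\nu$. Let $(\hat g_0,\hat h_0)$ and $(\hat g_1,\hat h_1)$ be the two leading singular pairs of $A^k$, with a suitable sign for each vector. Then the empirical distribution over block $a$ of
\[
\Big(L\big(\sqrt N\hat g_0(i)-1\big),\ L\big(\sqrt N\hat h_0(i)-1\big),\ \sqrt N\hat g_1(i),\ \sqrt N\hat h_1(i)\Big)
\]
converges weakly, in probability, to the Gaussian law with mean $\chi(a)\,(\beta_{\rm out},\beta_{\rm in},\sqrt{q_k},\sqrt{q_k})$ and covariance $\diag(1,1,1-q_k,1-q_k)$. The Chernoff information between the two limits is
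\[
C_k=\frac1{8\pi_1\pi_2}\Big(\beta_{\rm out}^2+\beta_{\rm in}^2+\frac{2q_k}{1-q_k}\Big).
\]
For all $y>1$ and $k\ge2$,
\[
0<C_k-C_1\le\frac1{8\pi_1\pi_2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:cp}. For blocks of equal size, the optimal misclustering rate of the limiting mixture is $\mathbb P(\mathcal N(0,1)>\sqrt{2C_k})$. For example, suppose also that $\beta_{\rm out}=\beta_{\rm in}=0$, and let $y\downarrow1$. The rate for ASE tends to $50\%$, while $q_2\to2/9$ and the rate for DASE tends to about $22.5\%$.

Theorem~\ref{thm:cp} confirms, for directed graphs, the claim of Park, Nunes and Roy (2025) that doubling increases Chernoff information. They report far larger gains, computed from a formula for matrices with independent entries. The entries of $A^2$ are dependent, and the theorem accounts for this.

\section{Conclusion}\label{sec:conc}

In directed networks, counting walks reveals communities at signal strengths below the thresholds of both the singular vectors and the eigenvectors of the adjacency matrix. For two blocks, doubling closes more than half of the distance to the Kesten--Stigum threshold, and the sixth power closes about three quarters of it. For typical models with more blocks, no weighting of walks closes all of it.

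The constant $t_*$ in Theorem~\ref{thm:all} comes from a compactness argument, and we have not computed it. We have also not treated the critical case $\tau_k(S)=1$, polynomials that change with $N$, degrees below $\log^4N$, or blocks whose expected degrees differ by a constant factor.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\small
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\item Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.} 25.
\item Belinschi, S., Bercovici, H. and Capitaine, M. (2021). On the outlying eigenvalues of a polynomial in large independent random matrices. \emph{Int. Math. Res. Not.}; arXiv:1703.08102.
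\item Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111.
\item Bordenave, C., Coste, S. and Nadakuditi, R. R. (2023). Detection thresholds in very sparse matrix completion. \emph{Found. Comput. Math.} 23.
\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34; arXiv:2201.05142.
\item Coste, S. and Stephan, L. (2021). A simpler spectral approach for clustering in directed networks. arXiv:2102.03188.
\item Decelle, A., Krzakala, F., Moore, C. and Zdeborov\'a, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84.
\item Dong, D. and McKenzie, T. (2026). Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802.
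\item Haagerup, U. and Thorbj{\o}rnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162.
\item Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.
\item Oravecz, F. (2001). On the powers of Voiculescu's circular element. \emph{Studia Math.} 145.
\item Ou, M., Cui, P., Pei, J., Zhang, Z. and Zhu, W. (2016). Asymmetric transitivity preserving graph embedding. \emph{Proc. KDD}.
\item Park, S., Nunes, M. A. and Roy, S. (2025). A doubled adjacency spectral embedding approach to graph clustering. arXiv:2512.11777.
\item Pisier, G. (1996). The operator Hilbert space $OH$, complex interpolation and tensor norms. \emph{Mem. Amer. Math. Soc.} 122.
\item Priebe, C. E. et al. (2019). On a two-truths phenomenon in spectral graph clustering. \emph{Proc. Natl. Acad. Sci.} 116.
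\item Saade, A., Krzakala, F. and Zdeborov\'a, L. (2014). Spectral clustering of graphs with the Bethe Hessian. \emph{Proc. NIPS}.
\item Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields} 131.
\item Shlyakhtenko, D. and Skoufranis, P. (2015). Freely independent random variables with non-atomic distributions. \emph{Trans. Amer. Math. Soc.} 367.
\item Sussman, D. L., Tang, M., Fishkind, D. E. and Priebe, C. E. (2012). A consistent adjacency spectral embedding for stochastic blockmodel graphs. \emph{J. Amer. Statist. Assoc.} 107.
\item Tang, M. and Priebe, C. E. (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. \emph{Ann. Statist.} 46.
\item Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probab. Theory Related Fields} 155.
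\item Willems, J. C. (1972). Dissipative dynamical systems, Part II. \emph{Arch. Ration. Mech. Anal.} 45.
\item Zhang, Z., Cui, P., Wang, X., Pei, J., Yao, X. and Zhu, W. (2018). Arbitrary-order proximity preserved network embedding. \emph{Proc. KDD}.
\end{list}

\appendix
\numberwithin{equation}{section}
\section{Proofs of the Results}\label{app}

\paragraph{Additional notation.}
Put $X=\nu^{-1/2}(A-\E A)$, and let $\hat X=\Pi X\Pi$ act on $\e^\perp$. Then $\hat A=\hat X+ESE^\top+o(1)$ in operator norm. Uniformly over $i\ne j$,
\begin{equation}\label{eq:mom}
N\E X_{ij}^2\to1,\qquad \E|X_{ij}|^m\le CN^{-1}\nu^{1-m/2}\quad(m\ge2).
\end{equation}

Let $\mathcal F$ be the Hilbert space with orthonormal basis $e_w$ indexed by the finite words $w$ in the letters $+$ and $-$. The words form a binary tree in which $w$ has children $w+$ and $w-$. Write $\Omega=e_\emptyset$ and $\ell_\pm e_w=e_{w\pm}$. The operator $c=\ell_++\ell_-^*$ is Voiculescu's circular element. For any complex $r\times r$ matrix $S$, set
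\[
T_S=c\otimes I+\Omega\Omega^*\otimes S\qquad\text{on }\mathcal F\otimes\C^r .
\]
We use two known facts.
\begin{enumerate}
\item[(F1)] $\|c^k\|^2=(k+1)^{k+1}/k^k$ (Oravecz, 2001).
\item[(F2)] For nonconstant $f$, the operator $f(c)^*f(c)$ has no eigenvectors. Indeed, a nonconstant self-adjoint polynomial in free semicircular variables has an atomless distribution (Shlyakhtenko and Skoufranis, 2015), and the trace is faithful.
\end{enumerate}

\subsection{Reduction to the Operator $T_S$}

\begin{lemma}\label{lem:strong}
Let $\mathcal P$ be a self-adjoint polynomial in $x,x^*$ with matrix coefficients, and let $\delta>0$. With probability tending to one, $\spec\mathcal P(\hat X)\subset\spec\mathcal P(c)+[-\delta,\delta]$.
\end{lemma}

\begin{proof}
By the linearisation theorem of Haagerup and Thorbj{\o}rnsen (2005), it suffices to prove this for all $\mathcal P$ of degree one. Then $\mathcal P(\hat X)$ is a constant matrix plus a sum of independent centred self-adjoint matrices of dimension $O(N)$. Brailovskaya and van Handel (2024, Section 2.2.1) compare the spectrum of such a sum with that of the Gaussian matrix of the same mean and covariance. They bound the expected Hausdorff distance by
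\[
C\big(\sigma_*\log^{1/2}N+b^{1/3}\sigma^{2/3}\log^{2/3}N+b\log N\big).
\]
Here $b$ bounds the norms of the summands, $\sigma^2$ is the norm of the matrix variance, and $\sigma_*^2$ is the largest variance of a bilinear form in unit vectors. In our case $b=O(\nu^{-1/2})$, $\sigma=O(1)$ and $\sigma_*=O(N^{-1/2})$, so the bound tends to zero.

The Gaussian counterpart of $X$ has off-diagonal variances $(1+o(1))/N$, constant on blocks. It can therefore be coupled within $o_P(1)$ in norm to a matrix with independent $\mathcal N(0,1/N)$ entries. The compression of the latter to $\e^\perp$ again has independent $\mathcal N(0,1/N)$ entries in an orthonormal basis. For that matrix the assertion is the theorem of Schultz (2005).
\end{proof}

Write $X^+=X$ and $X^-=X^\top$. For a word $w=w_1\cdots w_\ell$ and $0\le a\le r$, define
\[
u_{w,a}(i)=\sum X^{w_\ell}_{i_0i_1}\cdots X^{w_1}_{i_{\ell-1}i_\ell}\,u_a(i_\ell),
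\]
where the sum is over distinct $i_0=i,i_1,\dots,i_\ell$. Thus $u_{\emptyset,a}=u_a$. The next lemma uses the tree counting familiar from message passing (Bayati, Lelarge and Montanari, 2015).

\begin{lemma}\label{lem:walk}
(a) Fix finitely many pairs $(w,a)$ with $w\neq\emptyset$. Over each block, the joint empirical moments of the variables $\sqrt Nu_{w,a}(i)$ converge in probability to those of independent standard normal variables.

(b) In Euclidean norm, $X^\pm u_{w,a}=u_{w\pm,a}+u_{w',a}+o_P(1)$ if $w=w'\mp$, and $X^\pm u_{w,a}=u_{w\pm,a}+o_P(1)$ otherwise.
\end{lemma}

\begin{proof}
(a) Expand a joint moment of these variables, at one or two distinct root nodes, as a sum over families of paths. View the variables $X_{ij}$ that occur as the edges of a multigraph. Each must occur at least twice. If there are $e$ edges and $v$ vertices other than the roots, then $v\le e$. By \eqref{eq:mom} the families of that shape contribute $O(N^{v-e})$, with a further factor $O(\nu^{-1/2})$ if some edge occurs at least three times.

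The surviving shapes are therefore forests with one root in each component and every edge used exactly twice. Their paths coincide in pairs, and different pairs meet only at a root. Paired paths have the same word, and summing over their endpoint gives $\langle u_a,u_b\rangle=\delta_{ab}$. This is Wick's formula, with independence between the roots. The empirical moments thus have the claimed limiting means, and vanishing variances.

(b) The same count, applied to second moments, shows that walks containing a cycle or a triple edge contribute $o_P(1)$ in norm. The difference $(Xu_{w,a}-u_{w+,a})(i)$ is a sum over walks that revisit $i$. Each contains a cycle, unless $w=w'-$ and the second step returns along the first edge. These remaining terms sum to $\sum_jX_{ij}^2u^{(j)}_{w',a}(i)$, where the superscript omits paths through $j$. Restoring those paths adds only walks with a cycle or a triple edge. Finally, $\max_i|\sum_jX_{ij}^2-1|=o_P(1)$ by Bernstein's inequality. The case of $X^\top$ is symmetric.
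\end{proof}

Define $J_N(e_w\otimes e_a)=\Pi u_{w,a}$ for $1\le a\le r$, and extend linearly. Lemma~\ref{lem:walk} shows that for finitely supported $h,h'$, in probability,
\begin{equation}\label{eq:J}
\langle J_Nh,J_Nh'\rangle\to\langle h,h'\rangle,\qquad \hat AJ_Nh-J_NT_Sh\to0,\qquad \hat A^\top J_Nh-J_NT_S^*h\to0 .
\end{equation}
The same relations link $\hat X$ with $T_0$.

\begin{proposition}\label{prop:transfer}
Let $H=f(T_S)^*f(T_S)$ and $s_*=\|f(c)\|^2$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$ above $s_*$, where $0\le n<\infty$. All limits below are in probability.
\begin{enumerate}
\item[(i)] $\sigma_j^2\to\lambda_j$ for $j\le n$, and $\sigma_j^2\to s_*$ for each fixed $j>n$.
\item[(ii)] Suppose $\lambda_1$ is simple, with unit eigenvector $h$. For a suitable phase, $\|\hat h_1-J_Nh'\|\to\|h-h'\|$ for all finitely supported $h'$. The analogous statement holds for left singular vectors.
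\item[(iii)] If some eigenvector $h$ for one of $\lambda_1,\dots,\lambda_n$ has $h(\emptyset)\ne0$, then $f$ detects the communities.
\item[(iv)] If $\|f(T_{tS})\|\le\|f(c)\|$ for all complex $t$ near $1$, then $f$ is blind.
\end{enumerate}
These conclusions are unchanged if a matrix of norm $o_P(1)$ is added to $f(\hat A)$.
\end{proposition}

\begin{proof}
By passing to subsequences we may assume that the convergences above hold almost surely. Let $H_N=f(\hat A)^*f(\hat A)$ and $H_N^0=f(\hat X)^*f(\hat X)$. The operator $H$ is a finite-rank perturbation of $f(T_0)^*f(T_0)$. Hence $n<\infty$, and by (F2) the top of its essential spectrum is $s_*$. The min-max principle and \eqref{eq:J} give the lower bounds in (i).

Let $\psi_N$ be unit eigenvectors of $H_N$ whose eigenvalues tend to some $s>s_*$. By Lemma~\ref{lem:strong},
\[
\psi_N=(s-H_N^0)^{-1}(H_N-H_N^0)\psi_N+o(1),
\]
and the resolvent can be approximated in norm, to any fixed accuracy, by a fixed polynomial in $H_N^0$. Up to $o(1)$, the matrix $H_N-H_N^0$ is a finite sum of terms $\mathcal P(\hat X)EC_N$, with $\mathcal P$ a monomial in $x,x^*$ and $\|C_N\|$ bounded. So for each $\delta>0$, the vector $\psi_N$ is eventually within $\delta$ of the image under $J_N$ of the vectors supported on a fixed finite set of words.

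Along a subsequence, all the coefficients $\langle J_N(e_w\otimes e_a),\psi_N\rangle$ converge. By the preceding paragraph their limits form a unit vector $h$, and orthonormal families of eigenvectors have orthonormal limits. By \eqref{eq:J}, $Hh=sh$ and $E^\top\psi_N\to h(\emptyset)$. This proves (i) and (ii). It also proves (iii), since the limits of $\hat h_1,\dots,\hat h_n$ form an orthonormal basis of the spectral subspace of $H$ above $s_*$.

For (iv), note that $n=0$. Suppose $Hh=s_*h$ for a unit vector $h$. The polynomial $t\mapsto\langle f(T_S)h,f(T_{tS})h\rangle$ has a local maximum of modulus at $t=1$, so it is constantly $s_*$. Taking $t=0$ shows that $f(T_0)$ attains its norm at $h$, contrary to (F2). Hence $s_*$ is not an eigenvalue of $H$, nor of $f(T_S)f(T_S)^*$. By \eqref{eq:J}, the spectral measure of $H_N$ at $u_a$ converges in moments to that of $H$ at $\Omega\otimes e_a$, which has no atom at $s_*$. Since $\sigma_j^2\to s_*$, we get $\langle u_a,\hat h_j\rangle\to0$. The same argument applies to $\hat g_j$.

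No step is affected by a perturbation of norm $o(1)$.
\end{proof}

\begin{lemma}\label{lem:centre}
Write $M=A/\sqrt\nu=L\e\e^\top+M'$. Removing the leading term from the singular value decomposition of $f(M)$ leaves $f(\hat A)\Pi+o_P(1)$. For $f(z)=z^k$, the leading pair is
\[
\hat g_0=\e+L^{-1}\Pi M'\e+O_P(L^{-2}),\qquad \hat h_0=\e+L^{-1}\Pi M'^\top\e+O_P(L^{-2}).
\]
\end{lemma}

\begin{proof}
All error terms are in probability. We have $L\to\infty$, and $\|M'\|=O(1)$ by Lemmas~\ref{lem:strong} and~\ref{lem:walk}. So $M$ has a simple eigenvalue $L'=L+O(1)$. By first-order perturbation theory, its unit right and left eigenvectors have the displayed expansions. Its spectral projection is $P_1=\e\e^\top+O(1/L)$. Both $(I-P_1)\e$ and $\e^\top(I-P_1)$ are $O(1/L)$, so $(I-P_1)M(I-P_1)=\Pi M'\Pi+O(1/L)$. Therefore
\[
f(M)=f(L')P_1+f(\hat A)\Pi+O(1/L).
\]
Up to phases, the leading singular vectors of $f(M)$ are within $O(1/|f(L')|)$ of the two eigenvectors. Projecting them out on both sides reduces the first term to $O(1/|f(L')|)$ and changes the second by $o(1)$. This proves the first claim, and the expansions for $k\ge2$. For $k=1$ they follow by inserting $\hat g_0,\hat h_0=\e+O(1/L)$ into the right-hand sides of $\hat g_0\propto M\hat h_0$ and $\hat h_0\propto M^\top\hat g_0$.
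\end{proof}

\subsection{The Linear System of a Polynomial}

Fix $f(z)=\sum_{j=0}^kf_jz^j$ of degree $k\ge1$ with $\|f(c)\|<1$. A \emph{trajectory} with \emph{input} $\xi=(\xi_0,\dots,\xi_{k-1})\in\C^k$ is a sequence $h_0,\dots,h_k\in\mathcal F$ with
\[
h_{j+1}=ch_j+\xi_j\Omega .
\]
Its \emph{output} is $\eta=(h_j(\emptyset))_{0\le j<k}$, and its \emph{energy} is $\|h_0\|^2-\|\sum_jf_jh_j\|^2$.

Since $(c^jh)(\emptyset)=h(-^j)$, every pair $(\xi,\eta)$ occurs. For fixed $\xi$ the energy is a coercive, strictly convex function of $h_0$. Hence there is a unique \emph{optimal trajectory}, of least energy, with \emph{data} $(\xi,\eta)$, and it depends linearly on the data. Its energy $F(\xi,\eta)$ is a Hermitian form, and $F(0,\cdot)$ is positive definite.

\emph{From now on, norms and adjoints on $\C^k$ refer to the inner product given by $\|\eta\|^2=F(0,\eta)$.} Taking $h_0=0$ shows that $\min_\eta F(\xi,\eta)\le0$. Completing the square therefore gives operators $R$ and $\Gamma=\Gamma^*\succeq0$ on $\C^k$ with
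\begin{equation}\label{eq:F}
F(\xi,\eta)=\|\eta-R\xi\|^2-\|\Gamma\xi\|^2 .
\end{equation}
Put $\Theta_j=\Gamma R^{j-1}$ for $j\ge1$. For $h\in\mathcal F$, let $h^\pm(w)=h(\pm w)$ be its restrictions to the two subtrees below the root.

\begin{lemma}\label{lem:system}
\begin{enumerate}
\item[(a)] If $(h_j)$ is optimal with data $(\xi,\eta)$, then $(h_j^+)$ is optimal with data $(\eta,R\eta)$, and $(h_j^-)$ is optimal with data $(0,\eta')$, where $\eta'=R^*(\eta-R\xi)+\Gamma^2\xi$.
\item[(b)] We have $\rho(R)<1$, and the map $\Phi(Y)=\sum_{j\ge1}\Theta_jY\Theta_j^*$ is a contraction in Frobenius norm. Also $\|\Theta_j\|\le1$ and $\|R\|\le\sqrt2$.
\item[(c)] On the hyperplane $\eta_0=0$ we have $\|R^*\eta\|^2\ge\|\eta\|^2+\|\Gamma\eta\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\eta_k=h_k(\emptyset)$. The trajectory equations say precisely that $(h_j^+)$ is a trajectory with input $\eta$, and that $(h_j^-)$ is a trajectory with input $0$ and output $\eta'=(\eta_{j+1}-\xi_j)_{0\le j<k}$. The output of $(h_j^+)$ is unconstrained, so its optimal value is $R\eta$. The energy is additive over the root and the two subtrees, so
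\begin{equation}\label{eq:bellman}
F(\xi,\eta)=\min_{\eta_k\in\C}\Big\{|\eta_0|^2-\Big|\sum_{j=0}^kf_j\eta_j\Big|^2-\|\Gamma\eta\|^2+\|\eta'\|^2\Big\}.
\end{equation}
Freeze $\eta$ and the minimising $\eta_k$. As a function of the input, the expression in braces dominates $F$, with equality at $\xi$. Their gradients at $\xi$ therefore agree, which by \eqref{eq:F} is the stated formula for $\eta'$.

(b) Take the optimal trajectory with data $(0,\eta)$. The outputs $(h_j(w))_{j<k}$ at the vertices $w$ are square summable. By (a), the output at $-^j$ is $R^{*j}\eta$, so $\rho(R)<1$. Also by (a), appending $+^j-^i$ with $i,j\ge1$ to a vertex with data $(0,\zeta)$ leads to a vertex with data $(0,\Theta_i^*\Theta_j\zeta)$. The words made of $n$ such segments thus contribute $\tr\,(\Phi^*\Phi)^n(\eta\eta^*)$ to the sum of squared outputs. This tends to zero. The matrices $(\Phi^*\Phi)^n(\eta\eta^*)$ are positive semidefinite and the $\eta\eta^*$ span all matrices, so $(\Phi^*\Phi)^n\to0$ and $\|\Phi\|<1$.

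The inequality $\Theta_j\eta\eta^*\Theta_j^*\preceq\Phi(\eta\eta^*)$ gives $\|\Theta_j\|\le1$. Setting $\eta=0$ and trying $\eta_k=0$ in \eqref{eq:bellman} gives $\|R\xi\|^2\le\|\xi\|^2+\|\Gamma\xi\|^2\le2\|\xi\|^2$.

(c) Take $\xi=0$ and $\eta_0=0$ in \eqref{eq:bellman}. The left side is $\|\eta\|^2$, and $\eta'=R^*\eta$ at the minimum.
\end{proof}

\begin{lemma}\label{lem:criterion}
The minimum of $\|h\|^2-\|f(T_S)h\|^2$ subject to $((T_S^jh)(\emptyset))_{j<k}=\eta\in\C^k\otimes\C^r$ is
\[
Q(\eta)=\|(I-R\otimes S)\eta\|^2-\|(\Gamma\otimes S)\eta\|^2 .
\]
Suppose $\rho(R\otimes S)<1$, and let $\Theta(S)=\sum_{j\ge1}\Theta_j\otimes S^j$. Then $f(T_S)$ and $\Theta(S)$ have the same number of singular values exceeding $1$. Their right singular vectors $h$ and $x$ for the singular value $1$ correspond as follows: $x=(I-R\otimes S)\eta$, and $h$ starts the optimal trajectory with data $((I\otimes S)\eta,\eta)$, taken in each of the $r$ coordinates.
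\end{lemma}

\begin{proof}
The orbits $h_j=T_S^jh$ are exactly the $r$-tuples of trajectories whose input and output satisfy $\xi=(I\otimes S)\eta$. This gives $Q$. The form $\|h\|^2-\|f(T_S)h\|^2$ is coercive on the subspace where $\eta=0$. The minimisers form a complement to that subspace, orthogonal to it for the form. Hence the form has the same negative index as $Q$, and their kernels correspond. Finally, $Q(\eta)=\|x\|^2-\|\Theta(S)x\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
Take $f(z)=z^k/\sqrt s$ with $s>s_k(1/k)$, so that $\|f(c)\|<1$ by (F1). For $|\zeta|=1$, consider the unitary which multiplies $e_w$ by $\zeta$ for each $+$ in $w$, and by $\bar\zeta$ for each $-$. It fixes $\Omega$ and conjugates $c$ to $\zeta c$. Hence $F$ is invariant under $(\xi_j,\eta_j)\mapsto(\zeta^{j+1}\xi_j,\zeta^j\eta_j)$, and so
\[
F(\xi,\eta)=\sum_{j=0}^{k-1}\big(p_j|\eta_j-m_j\xi_{j-1}|^2-v_j|\xi_j|^2\big),\qquad \xi_{-1}=0,\quad p_j>0,\quad v_j\ge0 .
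\]
Set $v_k=1/s$ and $p_k=p_{k-1}-v_k$. Then $p_k>0$, because the minimum in \eqref{eq:bellman} is finite for all $\xi$. The expression minimised there is
\[
(1-v_0)|\eta_0|^2+\sum_{j=1}^k\big(p_{j-1}|\eta_j-\xi_{j-1}|^2-v_j|\eta_j|^2\big).
\]
Completing squares and comparing coefficients gives
\[
p_0=1-v_0,\qquad p_j=p_{j-1}-v_j,\quad \frac{v_{j-1}}{p_{j-1}}=\frac{v_j}{p_j}\quad(1\le j\le k),\qquad m_j=\frac{p_{j-1}}{p_j}\quad(1\le j<k).
\]
Let $\eps>0$ be the common value of $v_j/p_j$. Then $p_j=(1+\eps)^{-j-1}$ and $m_j=1+\eps$, and $v_k=1/s$ becomes $s=s_k(\eps)$.

The number $p_0$ is the minimum of $\|h\|^2-\|c^kh\|^2/s$ over $h(\emptyset)=1$. It is continuous in $s$ and tends to $1$ as $s\to\infty$. So $\eps$ is continuous in $s$, tends to $0$, and never equals $1/k$. Hence $\eps<1/k$. In the orthonormal coordinates $\sqrt{p_j}\,\eta_j$, we have found
\begin{equation}\label{eq:power}
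\Gamma=\sqrt\eps\,I,\qquad R=\sqrt{1+\eps}\,\mathsf N,\qquad \Theta(S)=M_k(\eps),
\end{equation}
where $\mathsf N$ is the $k\times k$ lower shift. Since $R$ is nilpotent, Lemma~\ref{lem:criterion} applies to every $S$. Together with Proposition~\ref{prop:transfer}(i), it proves the claims about singular values.

Suppose $\tau_k(S)>1$. Then $\|T_S^k\|^2=s_k(\eps)$ for some $\eps<1/k$, and $\|M_k(\eps)\|=1$. Let $x=(x_0,\dots,x_{k-1})$ be a unit vector at which this norm is attained. If $x_0=0$, the triangular Toeplitz structure shows that $(x_1,\dots,x_{k-1},0)$ has an image at least as long. Repeating this, we may assume $x_0\ne0$. The corresponding singular vector $h$ of $T_S^k$ has $h(\emptyset)\neq0$, and Proposition~\ref{prop:transfer}(iii) gives detection.

Suppose $\tau_k(S)<1$. Then $\tau_k(tS)<1$ for complex $t$ near $1$. The norm of $\sum_{j\ge0}\zeta^j\mathsf N^j\otimes(tS)^{j+1}$ depends on $\zeta$ only through $|\zeta|$, so it is nondecreasing in $|\zeta|$ by the maximum principle. Thus the matrices $M_k(\eps)$ formed from $tS$ have norm below $1$ for all $\eps<1/k$. Lemma~\ref{lem:criterion} gives $\|T_{tS}^k\|\le\|c^k\|$, and Proposition~\ref{prop:transfer}(iv) gives blindness.
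\end{proof}

\subsection{Proof of Corollary~\ref{cor:six}}\label{app:six}

\begin{proof}
For a scalar $\lambda$, conjugation by diagonal phases gives $\tau_k(\lambda)=\tau_k(|\lambda|)$, and this is strictly increasing in $|\lambda|$. Restricting to an eigenvector of $S$ gives $\tau_k(S)\ge\tau_k(\rho(S))$. Equality holds for normal $S$, by unitary diagonalisation.

Let $S=\sqrt y$ be scalar. By \eqref{eq:power}, the matrix of $Q$ is tridiagonal, with diagonal $(1+y,\dots,1+y,1-\eps y)$ and off-diagonal entries $-\sqrt{(1+\eps)y}$. Its trailing principal minors are the $D_j$ of \eqref{eq:D}. At $\eps=1/k$ it is positive definite if and only if $\tau_k(\sqrt y)<1$. Hence $\tau_k(\sqrt{y_k})=1$, and the first two claims follow from Theorem~\ref{thm:power}.

We have $D_1=1-\eps y$ and $D_2=1-\eps y(y+2)$, which give $y_1$ and $y_2$. For $y=1$ and $k\ge2$, the first column of $M_k(1/k)$ has squared norm $k^{-1}\sum_{i<k}(1+1/k)^i>1$. So $y_k<1$. The triangle inequality shows that $Q$ is positive definite if $1-\sqrt{(1+\eps)y}>\sqrt{\eps y}$. Therefore
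\begin{equation}\label{eq:lower}
y_k\ge\big(\sqrt{1+1/k}+\sqrt{1/k}\big)^{-2},
\end{equation}
and $y_k\to1$.

It remains to show that $y_6\le0.626<y_k$ for $k\ne6$. For $k\ge18$ use \eqref{eq:lower}. For $k\le17$ set $y=0.626$ and $\delta_k=\sqrt{4y/k-(1-y)^2}>0$. Solving \eqref{eq:D} with $\eps=1/k$ gives
\[
D_j=\big((1+\eps)y\big)^{(j+1)/2}\,\frac{\sin((j+1)\varphi+\psi)}{\sin\psi},\qquad \varphi=\arctan\frac{\delta_k}{1+y},\quad \psi=\arctan\frac{\delta_k}{1-y}.
\]
Thus $y<y_k$ if and only if $\vartheta_k=(k+1)\varphi+\psi$ is less than $\pi=3.14159\ldots$ To within $10^{-3}$,
\[
(\vartheta_1,\dots,\vartheta_8)=(2.847,\ 2.956,\ 3.044,\ 3.104,\ 3.137,\ 3.146,\ 3.131,\ 3.093).
\]
For $9\le k\le17$, both $\delta_k$ and $(k+1)\delta_k$ decrease in $k$, and $\delta_9<0.372<1-y$. Hence $\vartheta_k\le3.72/1.626+\pi/4<3.08$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:bench} and Theorem~\ref{thm:all}}\label{app:all}

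\begin{proof}[Proof of Proposition~\ref{prop:bench}]
In this paragraph we allow complex $S$, with $Y=\gamma\bar S$. As in Lehner (1999), put $Z=\ell_+\otimes Y+\ell_-\otimes Y^*$. Then
\[
\mathcal L_Y(c)=(I-Z)^*(I-Z)\succeq0,\qquad \mathcal L_Y(T_S)=\mathcal L_Y(T_0)-\gamma\,\Omega\Omega^*\otimes(S\otimes\bar S+S^*\otimes\bar S^*).
\]
Let $\psi_0$ be a unit eigenvector of the last bracket with eigenvalue $\kappa$. We have $\|Z^n\|^2=O((\gamma^2\kappa)^n)$. So $\psi=\sum_{n\ge0}Z^n(\Omega\otimes\psi_0)$ converges, where $Z$ acts on the first and third tensor factors. It satisfies $\langle\psi,\mathcal L_Y(T_S)\psi\rangle=1-\gamma\kappa<0$.

By \eqref{eq:J}, the least eigenvalue of $\mathcal L_Y(\hat A)$ is below a negative constant with probability tending to one. By Lemma~\ref{lem:strong}, $\mathcal L_Y(\hat X)\succeq-o_P(1)$. At any unit vector $\psi$, the two quadratic forms differ by at most $C\|(E^\top\otimes I)\psi\|^2+o(1)$. The claim follows.
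\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Restrict $S_0$ further to $\ran S_0+\ran S_0^*$, which has dimension one or two. This does not change $\kappa(S_0)$. The operator $T=T_{tS_0}$ is a direct summand of $T_{tS}$. The preceding proof gives a matrix $Y$, proportional to $\bar S_0$, with $\mathcal L_Y(c)\succeq0$ and $\mathcal L_Y(T)\not\succeq0$.

In dimension two, a congruence takes $Y$ to an off-diagonal matrix unit. It takes $\mathcal L_Y(x)$ to
\[
\begin{pmatrix}b_1&-(x+a)\\-(x+a)^*&b_2\end{pmatrix},\qquad b_1,b_2>0,\quad a\in\C .
\]
This is positive semidefinite exactly when $\|x+a\|^2\le b_1b_2$. So $\|T+a\|>\|c+a\|$. In dimension one, $\max\spec\operatorname{Re}(YT)>\max\spec\operatorname{Re}(Yc)$. Since $\|n+Yx\|=n+\max\spec\operatorname{Re}(Yx)+O(1/n)$, the same conclusion holds with $a=n/Y$ for large $n$.

A leading right singular vector $h$ of $T+a$ has $h(\emptyset)\ne0$, since otherwise $Th=T_0h$. Apply Proposition~\ref{prop:transfer}(iii) to $f(z)=z+a$.
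\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a) and (c)]
For complex $S$ with $\rho(S)<1$, define
\[
\mu(S)=\sup_f\|\Theta(S)\|,
\]
where $f$ ranges over all nonconstant polynomials with $\|f(c)\|<1$. By Lemma~\ref{lem:system}(b), $|\mu(S)-\mu(S')|\le\sum_j\|S^j-S'^j\|$, so $\mu$ is continuous. If $\mu(S)<1$, then Lemma~\ref{lem:criterion} and rescaling give $\|f(T_{tS})\|\le\|f(c)\|$ for every $f$ and all complex $t$ near $1$. Every $f$ is then blind, by Proposition~\ref{prop:transfer}(iv).

It therefore suffices to prove that $\mu(S)<1$ for real $S$ in two cases: when $\kappa(S)<1$, and when $\kappa(S)=1$ and $S$ is not exceptional. Continuity of $\mu$ then supplies $t_*$.

\medskip\noindent\emph{Step 1: the Kesten--Stigum bound.}
Let $\kappa(S)\le1$ and $G(Y)=SYS^*$. Testing $G+G^*$ on $\zeta\zeta^*$, for an eigenvector $\zeta$ of $S$, gives $\rho(S)^2\le1/2$. Put $\Psi=\sum_{j\ge1}G^j=G(I-G)^{-1}$. The identity
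\[
\|(I-G)Y\|_F^2-\|GY\|_F^2=\langle Y,(I-G-G^*)Y\rangle
\]
shows that $\|\Psi\|\le1$, with strict inequality if $\kappa(S)<1$. As in Lemma~\ref{lem:system}(b), it follows that $\|S\|\le1$.

We next use the argument of Haagerup's Cauchy--Schwarz inequality (see Pisier, 1996). Identify unit vectors $x,x'\in\C^k\otimes\C^r$ with $k\times r$ matrices, using an orthonormal basis of $\C^k$. Take polar decompositions $x=Ua$ and $x'=Vb$. Here $U,V$ are partial isometries, and $a,b\succeq0$ are $r\times r$ matrices of Frobenius norm one. With $\Xi_j=V^*\Theta_jU$,
\begin{equation}\label{eq:cs}
\langle x',\Theta(S)x\rangle=\sum_{j\ge1}\big\langle b^{1/2}S^ja^{1/2},\,b^{1/2}\Xi_ja^{1/2}\big\rangle .
\end{equation}
The squared norms of the two sequences on the right are
\begin{equation}\label{eq:norms}
\langle b,\Psi(a)\rangle\le\|\Psi\|\qquad\text{and}\qquad\langle VbV^*,\Phi(UaU^*)\rangle\le1 .
\end{equation}
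Hence $\mu(S)\le\|\Psi\|^{1/2}$. This settles the case $\kappa(S)<1$.

\medskip\noindent\emph{Step 2: near equality forces $R^*$ to imitate $S^*$.}
Suppose $\kappa(S)=\mu(S)=1$. We shall show that $S$ is exceptional. Choose a sequence of polynomials and unit vectors along which \eqref{eq:cs} tends to $1$; we suppress its index. The degrees may be unbounded, but the two positive factors have the fixed size $r$. We may therefore assume that they converge, and we now write $a,b$ for their limits. Let $\mathcal A=\ran a$ and $\mathcal B=\ran b$. Note that $U^*U\zeta\to\zeta$ for $\zeta\in\mathcal A$.

Both quantities in \eqref{eq:norms} tend to $1$, and the distance between the two sequences in \eqref{eq:cs} tends to $0$. Since $\Psi$ and $\Phi$ are contractions, we obtain
\begin{gather}
\Psi(a)=b,\qquad\Psi^*(b)=a,\qquad\|\Phi^*(VbV^*)-UaU^*\|_F\to0,\label{eq:eq1}\\
\langle\omega,\Xi_j\zeta\rangle\to\langle\omega,S^j\zeta\rangle\qquad(\zeta\in\mathcal A,\ \omega\in\mathcal B,\ j\ge1).\label{eq:eq2}
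\end{gather}
Taking ranges in the first two identities gives
\begin{equation}\label{eq:ranges}
\mathcal B=\sum_{j\ge1}S^j\mathcal A,\qquad\mathcal A=\sum_{j\ge1}S^{*j}\mathcal B .
\end{equation}

Fix $\omega\in\mathcal B$ and $j\ge1$. Then $\omega\omega^*\preceq Cb$ for some $C$, so
\[
(\Theta_j^*V\omega)(\Theta_j^*V\omega)^*\preceq C\,\Phi^*(VbV^*)=C\,UaU^*+o(1).
\]
Thus $\Theta_j^*V\omega$ is within $o(1)$ of $U\mathcal A$. Its component in that space is determined by \eqref{eq:eq2}, and we get
\[
\Theta_j^*V\omega=US^{*j}\omega+o(1).
\]
Now $\Theta_{j+1}^*=R^*\Theta_j^*$ and $\|R\|\le\sqrt2$. By \eqref{eq:ranges}, finitely many of the vectors $S^{*j}\omega$ span $\mathcal A$. Hence, uniformly over unit vectors $\zeta\in\mathcal A$,
\begin{equation}\label{eq:imitate}
R^*U\zeta=US^*\zeta+o(1),\qquad\|\Gamma U\zeta\|\ge\|\Xi_1\zeta\|\ge\|S\zeta\|-o(1).
\end{equation}
The last inequality uses \eqref{eq:eq2} and $S\zeta\in\mathcal B$.

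\medskip\noindent\emph{Step 3: imitation is possible in only one dimension.}
Suppose $\dim\mathcal A\ge2$. For each member of the sequence there is then a unit vector $\zeta\in\mathcal A$ such that $U\zeta$ lies in the hyperplane of Lemma~\ref{lem:system}(c). Apply that inequality and \eqref{eq:imitate}, and pass to a convergent subsequence. We obtain a unit vector $\zeta\in\mathcal A$ with
\[
\|S^*\zeta\|^2\ge1+\|S\zeta\|^2 .
\]
Since $\|S\|\le1$, this forces $S\zeta=0$. But $\zeta\in\ran S^*$ by \eqref{eq:ranges}, a contradiction.

So $\dim\mathcal A=1$. By \eqref{eq:ranges}, $S^*$ maps $\mathcal B\subset\ran S$ injectively into $\mathcal A$, so $\dim\mathcal B=1$ as well. Also by \eqref{eq:ranges}, $S$ maps $\mathcal A+\mathcal B$ into $\mathcal B$, and $S^*$ maps it into $\mathcal A$. This subspace is therefore invariant under both, and the restriction $S_0$ has rank one. The identity $\Psi(a)=b$ holds within the subspace, so Step 1 excludes $\kappa(S_0)<1$. Hence $\kappa(S_0)=1$, and $S$ is exceptional.
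\end{proof}

\subsection{Proof of Theorem~\ref{thm:cp}}\label{app:cp}

\begin{proof}
Multiplying $e_w$ by $(-1)^{|w|}$ conjugates $T_\lambda$ to $-T_{-\lambda}$, so we may take $\lambda>0$. Write $T=T_\lambda$. By Appendices~\ref{app:power} and~\ref{app:six}, $\|T^k\|^2=s_k(\eps)$, where $\eps<1/k$ is the smallest positive zero of $D_k(\cdot,y)$. The matrix $M_k(\eps)^\top M_k(\eps)$ has positive entries. So its top eigenvalue $1$ is simple, with an entrywise positive eigenvector $x$. The vector $\eta=(I-\lambda R)^{-1}x$ is also positive. By Lemma~\ref{lem:criterion}, the top singular value of $T^k$ is simple. Its right and left singular vectors are $h=h_0$ and $g=h_k/\|h_k\|$, where $(h_j)$ is the optimal trajectory with data $(\lambda\eta,\eta)$, scaled so that $\|h\|=1$.

\medskip\noindent\emph{The overlap.}
Let $s=s_k(\eps')$ with $0<\eps'<\eps$. Minimising the form in Lemma~\ref{lem:criterion} subject only to the value $1$ at the root gives
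\[
\big\langle\Omega,(s-T^{*k}T^k)^{-1}\Omega\big\rangle=\frac{1+\eps'}{s}\,\frac{D_{k-1}(\eps',y)}{D_k(\eps',y)} .
\]
The residue at $s=s_k(\eps)$ is $h(\emptyset)^2$. Since $s_k'(\eps)/s_k(\eps)=-(1-k\eps)/(\eps(1+\eps))$, this residue equals the number $q_k$ in \eqref{eq:q}. For $k=1$ we have $\eps=1/y$, and for $k=2$ we have $\eps=1/(y(y+2))$. These give \eqref{eq:q12}.

\medskip\noindent\emph{The structure of the singular vectors.}
The vector $\eta$ lies in the kernel of $Q$, which means that $x-\lambda R^*x=\lambda^2\Gamma^2\eta$. By Lemma~\ref{lem:system}(a), the two subtrees then have data $(\eta,R\eta)$ and $(0,x/\lambda)$. These sum to $(\lambda\eta,\eta)/\lambda$. Optimal trajectories are linear in their data, so
\begin{equation}\label{eq:self}
h=\lambda(h^++h^-),\qquad g=\lambda(g^++g^-).
\end{equation}
Further down the tree, the data are obtained by applying $R$, $R^*$ and $\Gamma^2$, whose entries are nonnegative. Hence $h\ge0$, and so $g\ge0$. A word ending in $+$ has data of the form $(\xi,R\xi)$, and $(R\xi)_0=0$, so $h$ vanishes there. Exchanging the letters $+$ and $-$ conjugates $T$ to $T^*$, and therefore takes $h$ to $g$. It follows that $g(\emptyset)=h(\emptyset)=\sqrt{q_k}$, and that the supports of $g$ and $h$ meet only at the root.

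\medskip\noindent\emph{The Gaussian limit.}
By Proposition~\ref{prop:transfer}(ii) and Lemma~\ref{lem:centre}, finite truncations of $\sum_wg(w)u_{w,1}$ and $\sum_wh(w)u_{w,1}$ approximate $\hat g_1$ and $\hat h_1$ in norm, to any fixed accuracy. Lemma~\ref{lem:centre} also gives
\[
L(\hat g_0-\e)=\beta_{\rm out}u_1+u_{+,0}+o_P(1),\qquad L(\hat h_0-\e)=\beta_{\rm in}u_1+u_{-,0}+o_P(1).
\]
The four noise terms involve disjoint sets of pairs $(w,a)$, so Lemma~\ref{lem:walk}(a) gives the stated limit. For Gaussians with a common covariance, the Chernoff information is one eighth of the squared Mahalanobis distance between the means. Since $(\chi(1)-\chi(2))^2=1/(\pi_1\pi_2)$, the formula for $C_k$ follows.

\medskip\noindent\emph{The comparison with ASE.}
We have $\|h^+\|^2+\|h^-\|^2=1-q_k$. Taking norms in \eqref{eq:self} therefore gives
\[
q_k=1-\frac1y+2\langle h^+,h^-\rangle .
\]
For $k\ge2$, both $h^+(-)=(\Gamma^2\eta)_0$ and $h^-(-)=(R^*x)_0/\lambda$ are positive. Since $h\ge0$, we get $q_k>q_1$, and so $C_k>C_1$.

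For the upper bound, put $\psi=g+h$. Then $\|\psi\|^2=2+2q_k$ and $\|\psi^+\|^2+\|\psi^-\|^2=2-2q_k$. By \eqref{eq:self}, $2+2q_k\le2y(2-2q_k)$. Equivalently,
\[
\frac{2q_k}{1-q_k}\le2y-1=\frac{2q_1}{1-q_1}+1,
\]
which gives $C_k-C_1\le1/(8\pi_1\pi_2)$.
\end{proof}

\end{document}
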